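\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\op}{o_{\rm P}}
\newcommand{\Op}{O_{\rm P}}
\newcommand{\n}{^{(n)}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Asymptotic Normality of\\ One-Step R-Estimators in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hallin, Swan, Verdebout and Veredas (2013) estimate regression coefficients by one rank-based step from a root-$n$ consistent starting point, with a step length found by line search. They show that the resulting estimator is asymptotically normal, and efficient at a chosen error density, stable or not. We give a short, self-contained proof of this result, for the same scores, designs and densities. The only limit theorems it quotes are the law of large numbers and Lindeberg's theorem. A differential inequality takes the place of local asymptotic normality and Le Cam's lemmas, and the line search is settled by a deterministic bound. The starting point need not be discretized, the cross-information quantity need not be consistently estimated, and degenerate starting points require no separate treatment.
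\end{abstract}
\end{frontmatter}

\section{Introduction.}

Least squares estimators lose the root-$n$ rate when regression errors follow a non-Gaussian stable law. Ranks require no moments, and Hallin, Swan, Verdebout and Veredas (2013), henceforth HSVV, use them to improve on the least absolute deviations (LAD) estimator in that setting. Starting from the LAD fit, they move in the direction of a linear rank statistic, and stop when the component of the statistic in that direction changes sign. Their main result, Proposition~2.3, says that the estimator so obtained is asymptotically normal, and efficient when the scores match the error density.

The proof printed in HSVV is brief because it rests on several substantial theorems. The purpose of this paper is to prove the result from first principles, by a shorter route than the one through those theorems.

\subsection{Existing approaches to R-estimator asymptotics.}

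We first recall the available arguments and what each of them requires.

\begin{enumerate}
\item[(a)] {\it Likelihood expansions.} HSVV combine the uniform local asymptotic normality of the model (Hallin \emph{et al.}~2011), the projection theorem of H\'ajek (1961), Le Cam's third lemma, and the asymptotic linearity theorem of Jure\v ckov\'a (1969). The last of these carries most of the difficulty. The preliminary estimator is discretized so that it can be substituted into the linear expansion.

\item[(b)] {\it Contiguity and convexity.} The shortest route we know to uniform asymptotic linearity under general designs is that of Heiler and Willers (1988); see also Hettmansperger and McKean (2011, Appendix~A) and Jure\v ckov\'a \emph{et al.}~(2016, Section~3). It first establishes contiguity, through a log-likelihood expansion or the criterion of Oosterhoff and van Zwet (1979). Projection and approximation by bounded scores then give linearity at each point. Uniformity comes from passing to the convex dispersion function of Jaeckel (1972) and applying convergence theorems for convex functions and their gradients.

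\item[(c)] {\it Nonasymptotic expansions.} Tu \emph{et al.}~(2026) obtain Bahadur representations, with rates, for stationary points of the dispersion function under non-monotone scores. They assume bounded, piecewise Lipschitz scores, sub-Gaussian regressors and a smooth positive density, so their results do not contain the one considered here.

\item[(d)] {\it Cross-information quantities.} None of the above deals with the line search, which goes back to Hallin \emph{et al.}~(2006). HSVV treat it by means of a theorem of Cassart \emph{et al.}~(2010), according to which the step length consistently estimates the inverse of a cross-information quantity. That theorem needs the rank statistic to be nondegenerate at the starting point, which fails, for instance, for Laplace scores at the LAD fit.
\end{enumerate}

\subsection{A direct approach.}

We keep the plan of (b), together with its two elementary moment computations (Steps~1 and~2 in the proof of Proposition~\ref{linear}), which are due in substance to H\'ajek (1961), H\'ajek and \v Sid\'ak (1967) and Jure\v ckov\'a (1969). Each of the three remaining pieces of theory is replaced by one inequality.

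For contiguity, we differentiate the probability of an event along a translation of the sample. This gives inequality~(\ref{gronwall}). No likelihood ratio is formed, so zeros of the density cause no trouble. The idea is borrowed from the study of shift inequalities for product measures; see Bobkov (1999).

For uniformity, inequality~(\ref{net}) bounds the remainder on a ball by its values on a finite set, without introducing the dispersion function. That monotonicity alone suffices for this purpose is known; see Brown (1985) and Ritov (1987).

For the line search, we observe that the estimator depends on the step length only through its product with the search direction. Inequality~(\ref{step}) controls that product however small the direction is. This removes the consistency theorem in (d) and its nondegeneracy condition. To our knowledge, the first and third arguments have not been used in R-estimation before.

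Section~2 contains the statements, and Section~3 discusses three conditions that are tacit in HSVV's formulation. The proofs are in the Appendix.

\section{Asymptotic normality of one-step R-estimators.}

\subsection{The linear model and its local shifts.}

The observations are
$$X_i=a+c_i'\beta+\epsilon_i,\qquad i=1,\ldots,n,$$
where $a\in\R$, $\beta\in\R^K$, and $\epsilon_1,\epsilon_2,\ldots$ are i.i.d.\ with density $g$ and distribution function $G$. The regression constants $c_i\in\R^K$ may depend on $n$, and are centered: $\sum_ic_i=0$. We usually omit $n$ from the notation, and write $|\cdot|$ for the Euclidean norm. The design assumptions are those of HSVV.\vspace{2mm}

\noindent{\sc Assumption (A1)} The matrices $\mathbb C\n:=n^{-1}\sum_ic_ic_i'$ are positive definite, with a positive definite limit~$\mathbb K^{-2}$.\vspace{2mm}

\noindent{\sc Assumption (A2)} For each $k\le K$, $\max_ic_{ik}^2\big/\sum_ic_{ik}^2\to0$.\vspace{2mm}

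Put $\mathbb K\n:=(\mathbb C\n)^{-1/2}$, $\nu:=n^{-1/2}\mathbb K\n$ and $x_i:=\nu c_i$. Then $\mathbb K\n\to\mathbb K$, and
\begin{equation}\label{design}
\sum_ix_i=0,\qquad \sum_ix_ix_i'=I_K,\qquad \max_i|x_i|\to0 .
\end{equation}
In particular, $\sum_i|x_i|^2=K$. By (\ref{design}) and Lindeberg's theorem, for i.i.d.\ variables $Y_i$ with finite variance,
\begin{equation}\label{clt}
\sum_ix_iY_i\stackrel{\mathcal L}{\longrightarrow}\mathcal N\big(0,{\rm Var}(Y_1)I_K\big).
\end{equation}

As in HSVV, $\mathcal F$ is the class of densities whose square root is differentiable in quadratic mean. Thus $g\in\mathcal F$ if $\|g^{1/2}(\cdot+y)-g^{1/2}-yD\|_{L^2}=o(|y|)$ as $y\to0$, for some $D\in L^2(\R)$. Let $\varphi_g:=-2D/g^{1/2}$ where $g>0$, and $\varphi_g:=0$ elsewhere, so that $\mathcal I_g:=\int\varphi_g^2g$ is finite. Squaring the expansion of $g^{1/2}$ and using the Cauchy--Schwarz inequality gives
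\begin{equation}\label{L1}
\|g(\cdot+y)-g+y\varphi_gg\|_{L^1}=o(|y|).
\end{equation}
Hence $\int\varphi_gg=0$, and $g$ has an absolutely continuous version, with $g'=-\varphi_gg$. We always use that version.

Up to the intercept, the vector of residuals at the parameter value $\beta+\nu t$ is
$$\epsilon(t):=(\epsilon_1-x_1't,\ldots,\epsilon_n-x_n't)',\qquad t\in\R^K.$$
The following classical contiguity property (H\'ajek and \v Sid\'ak 1967, Chapter~VI) is all that we need in place of local asymptotic normality. A direct proof is given in the Appendix.

\begin{proposition}\label{shift}
Assume (A1), (A2) and $g\in\mathcal F$, and fix $t\in\R^K$. If the Borel sets $A_n\subset\R^n$ satisfy $\Prob[\epsilon(0)\in A_n]\to0$, then $\Prob[\epsilon(t)\in A_n]\to0$. Consequently, for Borel maps $H_n:\R^n\to\R^K$, $H_n(\epsilon(0))=\op(1)$ implies $H_n(\epsilon(t))=\op(1)$.
\end{proposition}

\subsection{The one-step estimator.}

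Let $R_i(b)$ be the rank of $X_i-c_i'b$ among $X_1-c_1'b,\ldots,X_n-c_n'b$, ties being broken by index, and let
$$\Delta_J(b):=\sum_iJ\Big(\frac{R_i(b)}{n+1}\Big)x_i,\qquad b\in\R^K.$$

\noindent{\sc Assumption (B)} The function $J:(0,1)\to\R$ is nonconstant, and $J=J_1-J_2$ with $J_1$ and $J_2$ nondecreasing and square integrable.\footnote{HSVV also ask for right-continuity, which we do not use.}\vspace{2mm}

The variance of the scores and the cross-information quantity are
$$\mathcal J(J):=\int_0^1J^2-\Big(\int_0^1J\Big)^2\quad\text{and}\quad
\mathcal J(J,g):=\int_0^1J(u)\varphi_g(G^{-1}(u))\,{\rm d}u=\E\big[J(G(\epsilon_1))\varphi_g(\epsilon_1)\big].$$
With $T_J:=\sum_iJ(G(\epsilon_i))x_i$, uniform asymptotic linearity takes the following form.

\begin{proposition}\label{linear}
Assume (A1), (A2), (B) and $g\in\mathcal F$. For every $r>0$,
$$\sup_{|t|\le r}\big|\Delta_J(\beta+\nu t)-T_J+\mathcal J(J,g)\,t\big|=\op(1).$$
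\end{proposition}

Since the supremum increases with $r$, the same conclusion holds for a random radius $r=\Op(1)$.

We now recall the estimator. Let $\hat\beta_0$ be a preliminary estimator, and let
$$h(v):=\Delta_J(\hat\beta_0)'\,\Delta_J\big(\hat\beta_0+v\,\nu\Delta_J(\hat\beta_0)\big).$$
Fix $c>0$, and let $\bar h$ interpolate $h$ linearly between the grid points $0,1/c,2/c,\ldots$ The one-step R-estimator is
\begin{equation}\label{estimator}
\hat\beta_J:=\hat\beta_0+\hat v\,\nu\Delta_J(\hat\beta_0),\qquad\text{where}\quad\hat v:=\inf\{v>0:\bar h(v)<0\}.
\end{equation}
In other words, as in HSVV, $\hat v$ is found by linear interpolation in the first grid interval at whose right end $h$ is negative. If there is no such interval, we set $\hat v:=0$; any other finite value would do. The main result is the following.

\begin{proposition}\label{main}
Assume (A1), (A2), (B) and $g\in\mathcal F$, with $\mathcal J(J,g)>0$. Let $\hat\beta_0$ be any root-$n$ consistent estimator, discretized or not. Then
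\begin{equation}\label{representation}
n^{1/2}(\hat\beta_J-\beta)=\frac{\mathbb K\n T_J}{\mathcal J(J,g)}+\op(1)
\stackrel{\mathcal L}{\longrightarrow}\mathcal N\Big(0,\frac{\mathcal J(J)}{\mathcal J^2(J,g)}\,\mathbb K^2\Big).
\end{equation}
If $J=\varphi_f\circ F^{-1}$, where $f\in\mathcal F$ has distribution function $F$, then under $g=f$ the limiting covariance is the parametric efficiency bound $\mathcal I_f^{-1}\mathbb K^2$.
\end{proposition}

HSVV start from the slope component $\hat\beta_{\rm LAD}$ of a minimizer of $(a,b)\mapsto\sum_i|X_i-a-c_i'b|$. Its root-$n$ consistency is well known (Bassett and Koenker 1978; Pollard 1991). To leave nothing to citation, we derive it in the Appendix from the same tools.

\begin{proposition}\label{lad}
Assume (A1), (A2) and $g\in\mathcal F$, with $g(\mu)>0$ at the median $\mu:=G^{-1}(1/2)$. Then
$$\nu^{-1}(\hat\beta_{\rm LAD}-\beta)=\frac1{2g(\mu)}\sum_i{\rm sign}(\epsilon_i-\mu)\,x_i+\op(1)=\Op(1).$$
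\end{proposition}

Stable errors are a special case: their densities belong to $\mathcal F$ (Hallin \emph{et al.}~2011) and are positive on the interior of their support, which is an interval (Zolotarev 1986).

\section{Role of the standing conditions.}

Proposition~\ref{main} spells out three conditions that are tacit in HSVV's statement. None of them can be dropped.

\begin{enumerate}
\item[(a)] {\it Centering of the scores.} HSVV write $\mathcal J(J)=\int J^2$, which presupposes $\int J=0$. Indeed, adding a constant to $J$ changes neither $\hat\beta_J$ nor $\mathcal J(J,g)$. For centered scores the two definitions agree.

\item[(b)] {\it Sign of the cross-information.} If $\mathcal J(J,g)=0$, the covariance in (\ref{representation}) is undefined. If $\mathcal J(J,g)<0$, a search over $v>0$ goes the wrong way. For nonincreasing $J$, for example, (\ref{monotone}) below gives $h(v)\ge h(0)\ge0$ for all $v>0$, and the search never stops. One may instead interpolate on the two-sided grid $\mathbb Z/c$ and take for $\hat v$ a zero of $\bar h$ nearest to the origin. With that change, (\ref{representation}) holds whenever $\mathcal J(J,g)\ne0$, as shown in the Appendix.

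\item[(c)] {\it Root-$n$ consistency of the starting point.} HSVV require this when constructing the estimator, and Proposition~\ref{lad} supplies it for the LAD estimator when $g(\mu)>0$. Membership of $\mathcal F$ alone is not enough, as the following example shows.

Let $\sigma:=1/(48c)$, and let $g$ be symmetric, with a smooth square root, and positive exactly on $\{\sigma<|z|<2\sigma\}$. Take $J(u)=u-1/2$, so that $\mathcal J(J,g)=\int g^2>0$. Let $K=1$ and $a=\beta=0$, with two groups $c_i=\pm1$ of the same odd size. Then $\hat\beta_{\rm LAD}$ is half the difference of the two group medians, and equals $\sigma+\op(1)$ on an event of probability $1/4$. By the Mann--Whitney form of the rank sum, $\nu\Delta_J(b)$ converges in probability to
$$\tfrac12\Prob[\epsilon_1-\epsilon_2>2b]-\tfrac14,$$
uniformly in $b$ by monotonicity. This limit equals $-1/8$ at $b=\sigma$, and $1/4$ at the first trial value $b=\sigma-1/(8c)=-5\sigma$. On the event in question, therefore, $\hat v=1/(3c)+\op(1)$ and $\hat\beta_J=-\sigma+\op(1)$. The estimator is not even consistent.
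\end{enumerate}

\section{Conclusion.}

The asymptotic normality of one-step R-estimators follows from two moment computations and the three inequalities (\ref{gronwall}), (\ref{net}) and (\ref{step}). Unbounded, discontinuous and non-monotone scores are all covered, as are densities with zeros.

The other asymptotic conclusions of HSVV about the estimator come at no further cost. For $J(u)=\sqrt2\,{\rm sign}(u-1/2)$ we have $\mathcal J(J,g)=2\sqrt2\,g(\mu)$. When $g(\mu)>0$, Propositions~\ref{main} and~\ref{lad} thus show that the Laplace R-estimator and the LAD estimator differ by $\op(n^{-1/2})$. Also, when $1/|\Delta_J(\hat\beta_0)|=\Op(1)$, dividing (\ref{step}) by $|\Delta_J(\hat\beta_0)|$ shows that $1/\hat v$ is consistent for $\mathcal J(J,g)$.

\section{Appendix.}

\noindent{\bf Proof of Proposition \ref{shift}.}
Let $Z:=\sum_i(x_i't)\varphi_g(\epsilon_i)$ and $p(s):=\Prob[\epsilon(st)\in A_n]$. The density of $\epsilon(st)$ is $z\mapsto\prod_ig(z_i+sx_i't)$. By (\ref{L1}) and the product rule, it is differentiable in $s$ as an element of $L^1(\R^n)$, and its derivative is the density itself multiplied by $-\sum_i(x_i't)\varphi_g(z_i+sx_i't)$. Integrating over $A_n$, we get, for every $\lambda>0$,
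$$\frac{{\rm d}p}{{\rm d}s}(s)=-\E\big[Z\,1\{\epsilon(st)\in A_n\}\big]\le\lambda p(s)+\E(|Z|-\lambda)_+ .$$
The derivative of $e^{-\lambda s}p(s)$ on $[0,1]$ is thus at most $\E(|Z|-\lambda)_+$, whence
\begin{equation}\label{gronwall}
p(1)\le e^\lambda\big(p(0)+\E(|Z|-\lambda)_+\big).
\end{equation}
By (\ref{clt}), $Z$ converges in law to a centered normal variable $N$. It is uniformly integrable, since $\E Z^2=\mathcal I_g|t|^2$ for all $n$. As $p(0)\to0$, it follows that
$$\limsup_{n\to\infty}p(1)\le e^\lambda\,\E(|N|-\lambda)_+\le\E\big[|N|e^{|N|}1\{|N|>\lambda\}\big].$$
Let $\lambda\to\infty$. For the last assertion, take $A_n=\{|H_n|>\delta\}$ with $\delta>0$.\cqfd\vspace{4mm}

\noindent{\bf Proof of Proposition \ref{linear}.}
The expression inside the norm is linear in $J$, so we may suppose $J$ nondecreasing. Extend $J$ to $[0,1]$ by its limits, which may be infinite, and let $\psi_k$ be $J\circ G$ truncated at the levels $\pm k$, with $\psi_\infty:=J\circ G$. Write
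$$\gamma:=\mathcal J(J,g),\qquad S(t):=\Delta_J(\beta+\nu t),\qquad M_\psi(t):=\sum_i\psi(\epsilon_i-x_i't)\,x_i .$$

{\it Step 1: ranks at $t=0$.} Let $k_n\to\infty$, the value $\infty$ being allowed, and put $R_i:=R_i(\beta)$. The variables $W_i:=J(R_i/(n+1))-\psi_{k_n}(\epsilon_i)$ are exchangeable, and $\sum_{i\ne j}x_i'x_j=-K$ by (\ref{design}). Therefore
\begin{equation}\label{hajek}
\E\big|S(0)-M_{\psi_{k_n}}(0)\big|^2=K\big(\E W_1^2-\E W_1W_2\big)\le2K\,\E W_1^2\longrightarrow0 .
\end{equation}
To justify the limit, let $U:=G(\epsilon_1)$, which is uniform on $(0,1)$. Clearly $\psi_{k_n}(\epsilon_1)\to J(U)$ in $L^2$. By the law of large numbers given $\epsilon_1$, $R_1/(n+1)\to U$ almost surely. Since $J$ has at most countably many discontinuities, $J(R_1/(n+1))\to J(U)$ almost surely. This convergence also holds in $L^2$, because the squares are uniformly integrable. Indeed, $R_1$ has the law of $\lceil nU\rceil$, and
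$$J\Big(\frac U2\Big)\le J\Big(\frac{\lceil nU\rceil}{n+1}\Big)\le J\Big(\frac{1+U}2\Big),$$
where both bounds are square integrable.\vspace{2mm}

{\it Step 2: bounded scores.} Fix $t$ and a bounded nondecreasing function $\psi$, and let $\gamma_\psi:=\int\psi\varphi_gg$. We claim that
\begin{equation}\label{bounded}
M_\psi(t)-M_\psi(0)\longrightarrow-\gamma_\psi t\qquad\text{in }L^2 .
\end{equation}
By (\ref{L1}), $\E[\psi(\epsilon_1-y)-\psi(\epsilon_1)]=-\gamma_\psi y+o(|y|)$. Since $\max_i|x_i't|\to0$ and $\sum_i|x_i||x_i't|\le K|t|$, the left-hand side of (\ref{bounded}) has mean $-\gamma_\psi t+o(1)$. By independence, the trace of its covariance matrix is at most $K\max_i\E[(\psi(\epsilon_1-x_i't)-\psi(\epsilon_1))^2]$. This tends to zero, because $\psi$ is bounded and almost everywhere continuous.\vspace{2mm}

{\it Step 3: linearity at a fixed $t$.} By dominated convergence, $\gamma_{\psi_k}\to\gamma$. As (\ref{bounded}) holds for each $\psi_k$ with $k$ finite, we can let $k_n\to\infty$ so slowly that $M_{\psi_{k_n}}(t)-M_{\psi_{k_n}}(0)\to-\gamma t$ in $L^2$. Now $S(t)-M_{\psi_{k_n}}(t)=H_n(\epsilon(t))$ and $S(0)-M_{\psi_{k_n}}(0)=H_n(\epsilon(0))$ for one and the same Borel map $H_n$. The second difference is $\op(1)$ by (\ref{hajek}), hence so is the first, by Proposition~\ref{shift}. Thus
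$$e(t):=S(t)-S(0)+\gamma t=\op(1).$$

{\it Step 4: uniformity.} Let $w(t)\in\R^n$ have coordinates $J(R_i(\beta+\nu t)/(n+1))$. It is ordered like $\epsilon(t)$, and $w(s)$ is a permutation of it. The rearrangement inequality gives $(w(t)-w(s))'\epsilon(t)\ge0$. Adding the same inequality with $s$ and $t$ exchanged, we obtain
\begin{equation}\label{monotone}
(S(t)-S(s))'(t-s)\le0,\qquad\text{that is,}\qquad e(t)'(t-s)\le e(s)'(t-s)+\gamma|t-s|^2 .
\end{equation}
Fix $\delta>0$ and a finite $\delta$-net $\Gamma$ of the ball of radius $r+2\delta$. Given $|t|\le r$ with $e(t)\ne0$, choose $s\in\Gamma$ within $\delta$ of $t-2\delta e(t)/|e(t)|$. Then $e(t)'(t-s)\ge\delta|e(t)|$ and $|t-s|\le3\delta$, so (\ref{monotone}) yields
\begin{equation}\label{net}
\sup_{|t|\le r}|e(t)|\le3\max_{s\in\Gamma}|e(s)|+9|\gamma|\delta .
\end{equation}
The maximum is $\op(1)$ by Step~3, and $\delta$ is arbitrary, so the supremum is $\op(1)$. Finally, $S(0)=T_J+\op(1)$, by (\ref{hajek}) with $k_n=\infty$.\cqfd\vspace{4mm}

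\noindent{\bf Proof of Proposition \ref{main}.}
Define $\gamma$ and $S$ as above, now for the given $J$. Put $t_0:=\nu^{-1}(\hat\beta_0-\beta)=\Op(1)$ and $d:=S(t_0)$. Then $h(v)=d'S(t_0+vd)$ and, by Proposition~\ref{linear},
\begin{equation}\label{direction}
d=T_J-\gamma t_0+\op(1)=\Op(1).
\end{equation}
When $d\ne0$, let $V$ be the smallest grid point with $(\gamma V-1)|d|\ge1$. When $d=0$, let $V:=0$. Although $V$ may be large, $V|d|\le(1+|d|)/\gamma+|d|/c=\Op(1)$. Applying Proposition~\ref{linear} at $t_0+vd$ and at $t_0$, we get
$$\eta:=\max\big\{|S(t_0+vd)-(1-\gamma v)d|:\ v\text{ a grid point in }[0,V]\big\}=\op(1).$$
Take the scalar product with $d$. Since linear interpolation reproduces affine functions,
$$\big|\bar h(v)-(1-\gamma v)|d|^2\big|\le\eta|d|\qquad\text{for all }v\in[0,V].$$
Suppose that $\eta<1$ and $d\ne0$. Then $\bar h(0)=|d|^2>0$ and $\bar h(V)\le(\eta-1)|d|<0$. Hence $\hat v\in(0,V)$ and $\bar h(\hat v)=0$, and the last display gives
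\begin{equation}\label{step}
|d-\gamma\hat vd|\le\eta .
\end{equation}
This is trivially true when $d=0$, so it holds with probability tending to one. Together with (\ref{direction}), it implies
$$\nu^{-1}(\hat\beta_J-\beta)=t_0+\hat vd=t_0+d/\gamma+\op(1)=T_J/\gamma+\op(1).$$
Multiplying by $\mathbb K\n\to\mathbb K$ and applying (\ref{clt}) to $T_J$ proves (\ref{representation}).

If $J=\varphi_f\circ F^{-1}$ and $g=f$, then $\mathcal J(J)=\gamma=\mathcal I_f>0$, and the limiting covariance is $\mathcal I_f^{-1}\mathbb K^2$. The score for $(a,\beta)$ is $\sum_i\varphi_f(\epsilon_i)(1,c_i')'$, so the Fisher information is block-diagonal, with $\beta$-block $n\mathcal I_f\mathbb C\n$. The efficiency bound is therefore $\lim(\mathcal I_f\mathbb C\n)^{-1}=\mathcal I_f^{-1}\mathbb K^2$ as well.\cqfd\vspace{2mm}

For the two-sided search of Section~3(b), define $V$ with $|\gamma|$ in place of $\gamma$, and work on $[-V,V]$. If $\eta<1$ and $d\ne0$, then $\bar h(0)>0>\bar h(V\,{\rm sign}\,\gamma)$. Hence $|\hat v|<V$, and (\ref{step}) follows as before.\vspace{4mm}

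\noindent{\bf Proof of Proposition \ref{lad}.}
Replace $x_i$ by $\tilde x_i:=(n^{-1/2},x_i')'\in\R^{K+1}$. These vectors satisfy the last two conditions in (\ref{design}), which are the only ones used in Step~2 above. Take $\psi:={\rm sign}(\cdot-\mu)$, for which $\gamma_\psi=-\int\psi g'=2g(\mu)>0$, and write $M:=M_\psi$. As $\psi$ is nondecreasing, $(M(t)-M(s))'(t-s)\le0$. So (\ref{bounded}) and (\ref{net}) apply to $M$, and
$$M(t)=-\gamma_\psi(t-t^*)+\op(1)\quad\text{uniformly on balls},\qquad\text{where}\quad t^*:=M(0)/\gamma_\psi .$$
Here $t^*=\Op(1)$, because $\E|M(0)|^2=K+1$.

We conclude by the usual convexity argument (Pollard 1991; Hjort and Pollard 1993). The vector $\nu^{-1}(\hat\beta_{\rm LAD}-\beta)$ consists of the last $K$ coordinates of a minimizer $\hat t$ of $t\mapsto\sum_i|\epsilon_i-\mu-\tilde x_i't|$. This function has subgradient $-M(t)$ at $t$, so $M(t)'(\hat t-t)\ge0$ for every $t$. Fix $\delta>0$. On the event $|\hat t-t^*|>\delta$, take $t=t^*+\delta u$ with $u:=(\hat t-t^*)/|\hat t-t^*|$. This gives $0\le M(t)'u=-\gamma_\psi\delta+\op(1)$, so the probability of that event tends to zero. Hence $\hat t=t^*+\op(1)$.\cqfd

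\end{document}
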